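\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,mdframed}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gm}{\mathcal{G}^{\mathrm{match}}}
\newcommand{\tauv}{\tau_{\mathrm v}}
\newcommand{\tauc}{\tau_{\mathrm c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newmdenv[linewidth=0.8pt,skipabove=\baselineskip,skipbelow=\baselineskip]{resultbox}

\title{A short proof of the strong error bound for noisy feedforward
integrate-and-fire networks under Euler--Maruyama}
\author{Claude}
\date{Autonomous unpublished manuscript}

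\begin{document}
\maketitle

\begin{abstract}
Time-driven simulation of a leaky integrate-and-fire (LIF) network can shift, add or lose spikes.
For feedforward networks with noisy synaptic currents, Dou, Chen, Lin and Xiao bounded the
mean-square error of the Euler--Maruyama scheme by $O(h(1+|\log h|)^L)$ on trajectories with matching
spike counts, where $h$ is the step and $L$ the depth. They bounded the probability of a mismatch by
$O(\sqrt{h|\log h|})$. Their argument uses local hitting times and the threshold flux, under
hypotheses on densities, rates and tails.

We give an elementary proof that needs none of those hypotheses and improves both bounds to $O(h)$.
It applies on a fixed horizon to any finite feedforward network with Lipschitz inputs, independent
nonzero noise in every current, and a fixed subthreshold initial state. The exact and numerical spike
counts are the same monotone functional of two nearby paths. They can therefore differ only when one
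Gaussian variable falls close to a critical value, and this makes their expected distance $O(h)$ at
every time. When numerical spikes are delivered without delay, the same estimate gives weak order one
for Lipschitz observables.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation: why compare spike counts}

The reset of an LIF neuron is discontinuous, so the classical convergence theory of the
Euler--Maruyama (EM) scheme does not apply to it. If the voltage barely reaches threshold, a tiny
numerical error may postpone a spike for a long time. The delay affects the later spikes of that neuron
and of all neurons downstream.

A direct estimate of such a delay involves the inverse of the crossing speed, and so requires
information about the law of the process at threshold. We ask instead whether the $k$th spike has
occurred by a given time $t$. The answer depends monotonically on the input, however slow the crossings
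are. Once all the noise except the endpoint of the neuron's own Brownian motion is fixed, the answer
switches exactly once as that endpoint increases. The scheme can give the wrong answer only near the
switch, and the only density we need is that of a normal variable.

\subsection{Related work}

\paragraph{Error analysis of time-driven simulation.}
The effect of grid-based resets on accuracy was studied in \cite{Hansel,ShelleyTao}. The theorem
reproved here is the first main theorem of Dou, Chen, Lin and Xiao
\cite[Section~2.5, Theorem~3.17 and Lemma~3.20]{DCLX}, and we know of no other proof of it. They combine a
Borell--TIS estimate of a voltage gap, moment expansions for a first-passage problem, and a
Fokker--Planck flux identity. They assume an isolated catch-up window around each spike, a gap tail in
the deeper layers, and bounds on the boundary density and the spike load. A second argument treats
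mismatch under rate, burst and spike-time-tail assumptions. The model and the error functionals below
are theirs, as is the idea of measuring the error passed between layers in $L^1$ in time. We use none of
their estimates.

\paragraph{Removing the reset.}
Writing each reset as a decaying kernel is the spike-response form of the LIF neuron \cite{Gerstner}.
Order properties of spike maps appear in \cite{Brette} and \cite[Section~5.2]{DCLX}. Delarue, Inglis,
Rubenthaler and Tanr\'e \cite[Remark~2.5]{DIRT} add the spike count to the voltage and recover the count
from the running maximum of the sum. Lemma~\ref{lem:schedule} is a leaky counterpart of their
identity. Measuring an input by the supremum of its leaky integral is the Alexiewicz-norm viewpoint of
Moser and Lunglmayr \cite{ML}.

\paragraph{Discontinuous functionals of Gaussian noise.}
Integrating first over a variable in which a discontinuous integrand is monotone is known in
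quadrature as preintegration \cite{GKLS}. Using a bounded density to turn a strong error into an error
for an indicator is also standard; see \cite{Avikainen}. Proposition~\ref{prop:one} applies these two
ideas to spike counts.

\subsection{Contributions and interpretation}

We consider finite feedforward networks on a fixed horizon, with Lipschitz inputs, noise in every
current, and a fixed subthreshold initial state (Assumption~\ref{ass:data}).
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textbf{One estimate for both parts of the strong theorem.}
The expected distance between the exact and numerical spike counts is $O(h)$ at every time. At the
horizon this bounds the mismatch probability. Integrated in time, it bounds the matched mean-square error
with no logarithmic factor.
\item \textbf{Elementary tools.}
The proof uses Gronwall's lemma, Doob's inequality, and the independence of a Brownian bridge from the
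endpoint of the motion. It involves no crossing speed, hitting-time law or boundary density.
\item \textbf{Weak order one as a by-product.}
With undelayed spike delivery, the terminal state converges in $L^1$ with order one. This gives the
weak order of \cite[Theorem~4.12]{DCLX} without its regularity hypotheses, although it does not give the
explicit constant stated there.
\end{enumerate}

\subsection{Notation}

Positive constants $C,c$ may change from line to line. They depend only on $T$ and the data of the
network, and never on $h$ or the sample path. The same applies to constants implied by $O(\cdot)$,
while $C_\alpha$ may also depend on $\alpha$. We write $\|f\|=\sup_{[0,T]}|f|$.

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$v_p,\ I_p,\ N_p$ & Voltage, current and spike count of neuron $p$; a superscript $h$ marks the scheme.\\
$s_p^k,\ \hat s_p^k$ & Exact and numerical $k$th spike times.\\
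$\lambda,\ \mu$ & Inverse time constants $1/\tauv$ and $1/\tauc$.\\
$t_m,\ \underline t$ & Grid time $mh$; last grid time not exceeding $t$.\\
$u_p,\ u_p^h$ & Free voltages, defined by \eqref{eq:free}.\\
$Z$ & Size of the noise, defined in \eqref{eq:Z}.\\
$\Delta_p$ & Step size plus the error arriving at $p$, defined in \eqref{eq:Delta}.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization}

The model and the theorems are stated in Section~\ref{sec:model}. The whole proof of the strong theorem
is in Section~\ref{sec:strong}, and Section~\ref{sec:weak} deduces the weak bound.
Section~\ref{sec:discussion} discusses the constants and the scope of the method.
Appendix~\ref{app:random} treats random initial states.

\section{The feedforward LIF network and its EM scheme}\label{sec:model}

\subsection{Architecture and exact dynamics}

The network has $L$ layers, with $n_\ell$ neurons in layer $\ell$. The weight $W_{pq}\in\mathbb R$
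vanishes unless $q$ lies in the layer immediately before that of $p$. We shift the voltages by the reset
level $V_{\mathrm r}$, and divide voltages, currents, inputs, noise amplitudes and weights by
$V_{\mathrm{th}}-V_{\mathrm r}$. This changes no spike time, and puts the reset at $0$ and the threshold
at $1$. With independent standard Brownian motions $B_p$, the right-continuous paths satisfy
\begin{align}
v_p(t)&=v_p(0)+\int_0^t(I_p-\lambda v_p)\,ds-N_p(t),\label{eq:v}\\
I_p(t)&=I_p(0)+\mu\int_0^t(b_p-I_p)\,ds+\mu\sigma_pB_p(t)+\sum_qW_{pq}N_q(t).\label{eq:I}
\end{align}
Here $N_p(t)$ counts the times $s_p^1<s_p^2<\cdots$ in $(0,t]$ at which the left limit of $v_p$ equals
$1$. The solution is built pathwise, one layer at a time. Spikes cannot accumulate, because each current
is locally bounded.

\begin{assumption}[Data]\label{ass:data}
The horizon $T>0$ is fixed. Each input $b_p$ is deterministic and Lipschitz on $[0,T]$, and each
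$\sigma_p$ is positive. The network and the scheme start from the same deterministic state, with
$v_p(0)<1$ for all $p$.
\end{assumption}

Noise in every current is the setting of the feedforward analysis in \cite{DCLX}, and Lipschitz inputs
are assumed in its Proposition~3.4. That paper does not specify the initial state.

\subsection{The scheme with grid reset}

Let $0<h\le1$. The voltage update proposes the value
\[
v_p^h(t_m)+h\bigl(I_p^h(t_m)-\lambda v_p^h(t_m)\bigr).
\]
A proposal below $1$ is accepted as $v_p^h(t_{m+1})$. Otherwise a spike is recorded at $t_{m+1}$ and
$v_p^h(t_{m+1})=0$. In that case we call the excess of the proposal over $1$ the \emph{overshoot}.
The numerical spike times are $\hat s_p^1<\hat s_p^2<\cdots$, and $N_p^h(t)$ counts those not exceeding $t$.

The current is advanced by EM with the same Brownian motion as in \eqref{eq:I}. We hold $v_p^h$ and
$I_p^h$ constant on each $[t_m,t_{m+1})$. Summed over the steps, the scheme reads
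\begin{align}
v_p^h(t)&=v_p(0)+\int_0^{\underline t}(I_p^h-\lambda v_p^h)\,ds-N_p^h(t)-\zeta_p(t),\label{eq:vh}\\
I_p^h(t)&=I_p(0)+\mu\int_0^{\underline t}\bigl(b_p(\underline s)-I_p^h(s)\bigr)\,ds
+\mu\sigma_pB_p(\underline t)+\sum_qW_{pq}N_q^h(t-d),\label{eq:Ih}
\end{align}
where $\zeta_p(t)$ is the sum of the overshoots up to time $t$. The delay $d\in\{0,h\}$ lets a spike
reach its targets at once or one step later. This covers the conventions in both Section~2.3 and
Section~4.2 of \cite{DCLX}.

\subsection{Spike-time error and matched trajectories}

As in \cite{DCLX}, put
\[
B_p^{\mathrm{mis}}=\{N_p^h(T)\ne N_p(T)\},\qquad
\Gm=\bigcap_p\,(B_p^{\mathrm{mis}})^c,\qquad
\psi(x)=(1-e^{-x/\tauc})^2 .
\]
On $\Gm$, the spike-time errors are $\varepsilon_p^k=\hat s_p^k-s_p^k$ for $k\le N_p(T)$. The outputs
$X_L(T)$ considered there are those whose numerical value $X_L^h(T)$ satisfies
\begin{equation}\label{eq:output}
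|X_L^h(T)-X_L(T)|^2\le C_X\sum_{p\text{ in layer }L}\ \sum_{k\le N_p(T)}\psi(|\varepsilon_p^k|)
\qquad\text{on }\Gm .
\end{equation}

\subsection{Main results}

\begin{resultbox}
\begin{theorem}[Strong error and mismatch probability]\label{thm:strong}
Under Assumption~\ref{ass:data} there is a constant $K$ such that, for all $h\in(0,1]$, all neurons
$p$ and all $t\in[0,T]$,
\begin{equation}\label{eq:count}
\E|N_p^h(t)-N_p(t)|\le Kh .
\end{equation}
With $K_L=TK/\tauc$, every output obeying \eqref{eq:output} satisfies
\begin{equation}\label{eq:matched}
\E\bigl[|X_L^h(T)-X_L(T)|^2\,\1_{\Gm}\bigr]\le C_X\,n_L\,K_L\,h,
\end{equation}
and every neuron satisfies
\begin{equation}\label{eq:mis}
\Pp(B_p^{\mathrm{mis}})\le Kh .
\end{equation}
If the output functional is also bounded, then $\E|X_L^h(T)-X_L(T)|^2=O(h)$.
\end{theorem}
\end{resultbox}

In \cite{DCLX} the right side of \eqref{eq:matched} carries a further factor of up to
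$(1+|\log h|)^L$, and the mismatch bound is a sum of terms of orders $\sqrt{h|\log h|}$, $h|\log h|$ and
$h^{c_0}$. Both bounds therefore follow from Theorem~\ref{thm:strong}.

\begin{resultbox}
\begin{theorem}[Weak order one]\label{thm:weak}
Suppose that Assumption~\ref{ass:data} holds, that $d=0$, and that $T$ is a multiple of $h$. Then the full
state $X=(v_p,I_p)_p$ satisfies $\E|X^h(T)-X(T)|\le Ch$. Hence, for every Lipschitz $\Phi$,
\[
|\E\,\Phi(X^h(T))-\E\,\Phi(X(T))|\le C\operatorname{Lip}(\Phi)\,h .
\]
\end{theorem}
\end{resultbox}

\section{Strong error via monotone spike counts}\label{sec:strong}

We first express the spike count through a voltage with the resets added back, and show that the scheme
approximates this voltage uniformly. One Gaussian integration converts that approximation into a bound on
the counts of a single neuron. Induction over the layers then finishes the proof.

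\subsection{Reading the spikes from the free voltage}

Let $N$ count finitely many times $s^1<s^2<\cdots$ in $(0,T]$, and let $v:[0,T]\to(-\infty,1)$ be any
function that vanishes at these times. Define the \emph{free voltage}
\begin{equation}\label{eq:free}
u(t)=v(t)+\sum_{j:\,s^j\le t}e^{-\lambda(t-s^j)} .
\end{equation}
Both $(v_p,N_p)$ and $(v_p^h,N_p^h)$ are pairs of this kind. We denote their free voltages by $u_p$ and
$u_p^h$.

Call a vector $r\in(0,T]^k$, not necessarily ordered, a \emph{schedule} for a function $f$ if
\[
f(r_i)\ \ge\ \theta_i(r):=1+\sum_{j<i}e^{-\lambda(r_i-r_j)}\qquad(i=1,\dots,k).
\]
A schedule for $f$ is also a schedule for any function that is at least $f$ at the points $r_i$.

\begin{lemma}[The spike times are the earliest schedule]\label{lem:schedule}
Let $u$ be given by \eqref{eq:free}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $N(T)\ge k$, then $(s^1,\dots,s^k)$ is a schedule for $u$.
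\item If $r$ is a schedule for $u$, then $N(r_i)\ge i$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds with equality, because $v(s^i)=0$. For (ii), suppose that $i$ is the first index with
$N(r_i)<i$. Then $s^j\le r_j$ for all $j<i$, and only these spikes can contribute to $u(r_i)$. Since
$v(r_i)<1$,
\[
u(r_i)<1+\sum_{j<i}e^{-\lambda(r_i-s^j)}\le\theta_i(r),
\]
which is a contradiction.
\end{proof}

\subsection{Pathwise error of the free voltage}

On $[0,T]$ write $B_p(t)=\xi_p t+\beta_p(t)$ with $\xi_p=B_p(T)/T$. The slope $\xi_p$ has law
$\mathcal N(0,1/T)$ and is independent of the bridge $\beta_p$. Set
\begin{equation}\label{eq:Z}
Jf(t)=\frac1h\int_0^t\bigl(f(s)-f(\underline s)\bigr)\,ds,\qquad
Z_p=1+|\xi_p|+\|\beta_p\|+\|J\beta_p\|,\qquad Z=\sum_pZ_p .
\end{equation}
Both $\|B_p-\beta_p\|$ and $\|JB_p-J\beta_p\|$ are at most $T|\xi_p|$, so
$\|B_p\|+\|JB_p\|\le CZ_p$. At grid times, $JB_p$ is a random walk with independent $\mathcal N(0,h/3)$
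increments, and within a step it moves by at most $2\|B_p\|$. Doob's inequality, applied to this walk
and to $B_p$, gives
\begin{equation}\label{eq:moments}
\sup_{0<h\le1}\E Z^\alpha<\infty\qquad\text{for every }\alpha\ge0 .
\end{equation}

\begin{lemma}[A priori bounds]\label{lem:apriori}
For every $p$, the quantities $\|I_p\|$, $\|v_p\|$, $N_p(T)$ and their numerical counterparts are at
most $CZ$. Every exact or numerical spike in $[0,T]$ occurs at a time at least $t_*:=c/Z$.
\end{lemma}

\begin{proof}
We induct on the layer. By the bound on the presynaptic counts, if there are any, \eqref{eq:I} gives
$|I_p(t)|\le CZ+\mu\int_0^t|I_p|\,ds$. Hence $\|I_p\|\le CZ$ by Gronwall's lemma. A reset only decreases
$|v_p|$, so $|v_p(t)|\le|v_p(0)|+\int_0^t(|I_p|+\lambda|v_p|)\,ds$, and likewise $\|v_p\|\le CZ$.
The voltage drift is therefore at most $CZ$ in absolute value. The voltage must rise by at least
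$1-v_p(0)$ before the first spike, and by at least $1$ between spikes. This gives the lower bound on the
spike times, and also $N_p(T)\le1+CZT$. The same inequalities hold for the scheme, by \eqref{eq:Ih} and
the voltage update.
\end{proof}

The error that neuron $p$ receives from the previous layer enters only through
\begin{equation}\label{eq:Delta}
\Delta_p=h+\sum_q|W_{pq}|\int_0^T|N_q^h-N_q|\,ds .
\end{equation}

\begin{lemma}[Free-voltage error]\label{lem:free}
For every $p$, $\|u_p^h-u_p\|\le CZ^2\Delta_p$.
\end{lemma}

\begin{proof}
\emph{Step 1: the integrated current.}
Let $D(t)=\int_0^t(I_p^h-I_p)\,ds$. Subtract \eqref{eq:I} from \eqref{eq:Ih}. By
Lemma~\ref{lem:apriori} and the Lipschitz bound on $b_p$,
\begin{equation}\label{eq:Idiff}
I_p^h(t)-I_p(t)=-\mu D(t)-\mu\sigma_p\bigl(B_p(t)-B_p(\underline t)\bigr)
+\sum_qW_{pq}\bigl(N_q^h(t-d)-N_q(t)\bigr)+O(hZ).
\end{equation}
Integrate over $[0,t]$. The Brownian term becomes $-\mu\sigma_ph\,JB_p(t)=O(hZ)$. Removing the delay
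costs $O(hZ)$, since $\int_0^T|N_q^h(s-d)-N_q^h(s)|\,ds\le hN_q^h(T)$. Thus
$|D(t)|\le\mu\int_0^t|D|\,ds+CZ\Delta_p$, and Gronwall's lemma gives
\begin{equation}\label{eq:D}
\|D\|\le CZ\Delta_p .
\end{equation}

\emph{Step 2: the voltage.}
The sum $\rho(t)$ in \eqref{eq:free} satisfies $\rho(t)=N(t)-\lambda\int_0^t\rho\,ds$. Adding this
identity to \eqref{eq:v} and to \eqref{eq:vh} cancels the spike counts:
\begin{align}
u_p(t)&=v_p(0)+\int_0^t(I_p-\lambda u_p)\,ds,\label{eq:u}\\
u_p^h(t)&=v_p(0)+\int_0^t(I_p^h-\lambda u_p^h)\,ds+O(hZ^2).\notag
\end{align}
The remainder consists of the drift over $[\underline t,t]$, which is $O(hZ)$, and of $\zeta_p(t)$.
The latter is a sum of at most $CZ$ overshoots. Each of them is smaller than one Euler increment, and so is
$O(hZ)$. Subtracting the two equations,
\[
|u_p^h(t)-u_p(t)|\le\|D\|+ChZ^2+\lambda\int_0^t|u_p^h-u_p|\,ds .
\]
The claim follows from \eqref{eq:D} and Gronwall's lemma.
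\end{proof}

\subsection{One Gaussian variable decides each spike}

\begin{proposition}[Single-neuron count error]\label{prop:one}
For every neuron $p$, every $t\in(0,T]$ and every $\alpha\ge0$,
\[
\E\bigl[Z^\alpha\,|N_p^h(t)-N_p(t)|\bigr]\le C_\alpha\,\E\bigl[Z^{\alpha+6}\Delta_p\bigr].
\]
\end{proposition}

\begin{proof}
Let $\F$ be generated by $\beta_p$ and all $B_q$ with $q\ne p$, and drop the index $p$. The slope
$\xi$ is independent of $\F$, and $Y:=Z-|\xi|\ge1$ is $\F$-measurable. Because the network is
feedforward, the exact and numerical presynaptic spike trains are $\F$-measurable, and so is $\Delta$.
For $k\ge1$, let $E_k$ be the event that exactly one of $N(t)$ and $N^h(t)$ is at least $k$. Then
$|N^h(t)-N(t)|=\sum_k\1_{E_k}$.

\medskip
\emph{Step 1: the critical slope.}
Equations \eqref{eq:I} and \eqref{eq:u} are linear. Hence $u=w+\xi g$, where $w$ is continuous and
$\F$-measurable, and
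\[
g(s)=\sigma\int_0^se^{-\lambda(s-y)}(1-e^{-\mu y})\,dy
\ \ge\ \tfrac12\sigma\mu\,e^{-(\lambda+\mu)T}s^2\qquad(0\le s\le T).
\]
Define
\[
x_k=\inf_{r\in(0,t]^k}\ \max_{i\le k}\ \frac{\theta_i(r)-w(r_i)}{g(r_i)} .
\]
By continuity the infimum may be taken over rational $r$, so $x_k$ is $\F$-measurable. The function
$w+xg$ has a schedule in $(0,t]^k$ if $x>x_k$, and has none if $x<x_k$.

\medskip
\emph{Step 2: a disagreement forces $\xi$ to be nearly critical.}
By Lemma~\ref{lem:free} and the lower bound on $g$, there is a constant $C_*$ such that
$\delta:=C_*Z^4\Delta$ satisfies
\begin{equation}\label{eq:sandwich}
u(s)-\delta g(s)\le u^h(s)\le u(s)+\delta g(s)\qquad(t_*\le s\le T).
\end{equation}
The same inequalities hold trivially with $u$ in the middle. Let $(\tilde u,\tilde N)$ be either $(u,N)$
or $(u^h,N^h)$.
\begin{itemize}
\item Suppose that $\tilde N(t)\ge k$. The first $k$ spike times of $\tilde N$ lie in $[t_*,t]$, and they
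form a schedule for $\tilde u$ by Lemma~\ref{lem:schedule}(i). By \eqref{eq:sandwich} they form a
schedule for $u+\delta g$. Hence $x_k\le\xi+\delta$.
\item Suppose that $x_k<\xi-\delta$. Then $u-\delta g$ has a schedule $r\in(0,t]^k$. This is also a
schedule for $u$, so Lemma~\ref{lem:schedule}(ii) gives $r_i\ge s^1\ge t_*$ for all $i$. By
\eqref{eq:sandwich} it is a schedule for $\tilde u$, and Lemma~\ref{lem:schedule}(ii) gives
$\tilde N(t)\ge k$.
\end{itemize}
On $E_k$ one count is at least $k$ and the other is not. Therefore
\begin{equation}\label{eq:near}
|\xi-x_k|\le C_*Z^4\Delta\qquad\text{on }E_k .
\end{equation}

\emph{Step 3: integration over $\xi$.}
On $E_k$ we have $k\le CZ$ by Lemma~\ref{lem:apriori}, so $Z^\alpha\le Ck^{-2}Z^{\alpha+2}$. If
$n-1\le|\xi|<n$ for an integer $n\ge1$, then $Z\le2nY$. With \eqref{eq:near}, this gives
\[
Z^\alpha\1_{E_k}\le\frac{C}{k^2}\sum_{n\ge1}(2nY)^{\alpha+2}\,
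\1\bigl\{|\xi|\ge n-1,\ |\xi-x_k|\le C_*(2nY)^4\Delta\bigr\}.
\]
Given $\F$, the $n$th event confines $\xi$ to a set of length at most $2C_*(2nY)^4\Delta$. On this set
the density of $\xi$ is at most $Ce^{-T(n-1)^2/2}$. Hence
\[
\E[Z^\alpha\1_{E_k}\mid\F]\le
\frac{C}{k^2}\,Y^{\alpha+6}\Delta\sum_{n\ge1}(2n)^{\alpha+6}e^{-T(n-1)^2/2}
=\frac{C_\alpha}{k^2}\,Y^{\alpha+6}\Delta .
\]
Sum over $k$, take expectations, and use $Y\le Z$.
\end{proof}

\subsection{Propagation through the layers, matched error and mismatch}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Step 1: spike counts.}
We show by induction on the layer of $p$ that, for every $\alpha\ge0$,
\begin{equation}\label{eq:weighted}
\E[Z^\alpha\Delta_p]\le C_\alpha h,\qquad
\sup_{t\le T}\E\bigl[Z^\alpha|N_p^h(t)-N_p(t)|\bigr]\le C_\alpha h .
\end{equation}
By \eqref{eq:Delta},
\[
\E[Z^\alpha\Delta_p]=h\,\E Z^\alpha
+\sum_q|W_{pq}|\int_0^T\E\bigl[Z^\alpha|N_q^h(s)-N_q(s)|\bigr]\,ds .
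\]
The sum vanishes in the first layer. In later layers it is at most $C_\alpha h$ by the induction
hypothesis. With \eqref{eq:moments}, this proves the first bound in \eqref{eq:weighted} for every
$\alpha$, and Proposition~\ref{prop:one} then gives the second. The case $\alpha=0$ is
\eqref{eq:count}.

\medskip
\emph{Step 2: mismatch.}
Counts are integers, so $\Pp(B_p^{\mathrm{mis}})\le\E|N_p^h(T)-N_p(T)|\le Kh$.

\medskip
\emph{Step 3: matched error.}
On $\Gm$ we have $|N_p^h(t)-N_p(t)|=\sum_{k\le N_p(T)}|\1\{\hat s_p^k\le t\}-\1\{s_p^k\le t\}|$ for
$t\le T$, and the $k$th term has integral $|\varepsilon_p^k|$ over $[0,T]$. Also
$\psi(x)\le1-e^{-x/\tauc}\le x/\tauc$. Thus, on $\Gm$,
\[
\sum_{k\le N_p(T)}\psi(|\varepsilon_p^k|)\le\frac1{\tauc}\sum_{k\le N_p(T)}|\varepsilon_p^k|
=\frac1{\tauc}\int_0^T|N_p^h-N_p|\,dt .
\]
The right side has expectation at most $TKh/\tauc$. Summing over layer $L$ in \eqref{eq:output} gives
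\eqref{eq:matched}. Finally, the complement of $\Gm$ has probability at most $Kh\sum_\ell n_\ell$, so it
adds only $O(h)$ to the mean-square error of a bounded output.
\end{proof}

\section{Weak error: order one for Lipschitz observables}\label{sec:weak}

The bounds \eqref{eq:weighted} include the trajectories with missed or extra spikes, so they also
control the terminal state.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Since $\underline T=T$ and $d=0$, \eqref{eq:Idiff} and \eqref{eq:D} give
\[
|I_p^h(T)-I_p(T)|\le CZ\Delta_p+\sum_q|W_{pq}|\,|N_q^h(T)-N_q(T)| .
\]
At time $T$ the sum in \eqref{eq:free} equals $N(T)-\lambda\int_0^Te^{-\lambda(T-s)}N(s)\,ds$.
Lemma~\ref{lem:free} therefore gives
\[
|v_p^h(T)-v_p(T)|\le CZ^2\Delta_p+|N_p^h(T)-N_p(T)|+\lambda\int_0^T|N_p^h-N_p|\,ds .
\]
By \eqref{eq:weighted}, both right sides have expectation $O(h)$.
\end{proof}

The observables in \cite{DCLX} are of class $C_b^4$ on the convex set of subthreshold states, so they are
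Lipschitz. No compatibility with the reset is needed here.

\section{Discussion}\label{sec:discussion}

A slow crossing can still cause a large spike-time error on an individual trajectory. The proof never
estimates that error. It shows that at each fixed time only a short range of slopes $\xi_p$ can produce
a wrong count, and integration in time then accounts for short and long delays together.

\paragraph{Depth and spike load.}
We have not tracked the growth of $K$ in $T$ and $L$. Under the spike-load bound of \cite{DCLX}, the
same proof gives a layerwise recursion of the affine form found in their Corollary~3.16. Fix numbers
$\mathcal N_1,\dots,\mathcal N_L$. Let $H_\ell$ be the event that, for every $m<\ell$, all exact and
numerical counts in layer $m$ are at most $\mathcal N_m$ at time $T$. Let $\omega_\ell$ be the maximum of
$\sum_q|W_{pq}|$ over $p$ in layer $\ell$.

For such a $p$, Lemmas~\ref{lem:apriori} and~\ref{lem:free} hold on $H_\ell$ with $Z_p$ in place of
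$Z$. Their constants now depend on the rest of the network only through
$\omega_\ell\mathcal N_{\ell-1}$, read as $0$ when $\ell=1$. Since $H_\ell\in\F$, the proof of
Proposition~\ref{prop:one} bounds $\E[\1_{H_\ell}|N_p^h(t)-N_p(t)|]$ by such a constant times
$\E[Z_p^6\Delta_p\1_{H_\ell}]$. Moreover, $Z_p$ is independent of $\Delta_p\1_{H_\ell}$, and the events
$H_\ell$ decrease. It follows that
\[
\E\Bigl[\1_{H_\ell}\int_0^T|N_p^h-N_p|\,dt\Bigr]\le\kappa_\ell h,\qquad
\kappa_0=0,\quad\kappa_\ell=C_\ell(1+\omega_\ell\kappa_{\ell-1}),
\]
where $C_\ell$ depends only on $T$, the data of layer $\ell$, and $\omega_\ell\mathcal N_{\ell-1}$.

\paragraph{Long times and recurrence.}
Proposition~\ref{prop:one} needs the input of a neuron to be independent of that neuron's noise. This
fails on a directed cycle. We make no claim about recurrent networks or about the long-time Lyapunov
results of \cite{DCLX}.

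\appendix
\section{Random initial states}\label{app:random}

\begin{proposition}
Let the inputs be deterministic and Lipschitz. Let the common initial state be random and independent of
the Brownian motions, with finite moments of all orders and with $v_p(0)<1$ for all $p$. Suppose that
each neuron $p$ satisfies one of the following conditions:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\sigma_p>0$, and $(1-v_p(0))^{-1}$ has finite moments of all orders;
\item $\sigma_p\ge0$, and the conditional law of $v_p(0)$ given the other initial coordinates has a
density bounded by $Ce^{-c|x|}$.
\end{enumerate}
Then Theorems~\ref{thm:strong} and~\ref{thm:weak} hold with these hypotheses in place of
Assumption~\ref{ass:data}.
\end{proposition}

\begin{proof}
Add $|v_p(0)|+|I_p(0)|$ to $Z_p$, and in case (a) also add $(1-v_p(0))^{-1}$. Then \eqref{eq:moments}, the
upper bounds in Lemma~\ref{lem:apriori}, and Lemma~\ref{lem:free} hold as before. It remains to adapt
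Proposition~\ref{prop:one}.

In case (a), include the initial state in $\F$. The lower bound on spike times becomes $t_*=c/Z^2$. We
therefore take $\delta=C_*Z^6\Delta$, and the exponent $\alpha+6$ becomes $\alpha+8$.

In case (b), take $\xi=v_p(0)$, and let $\F$ be generated by the other initial coordinates and all the
Brownian motions. Then $Z-|\xi|$ and $\Delta_p$ are $\F$-measurable, and \eqref{eq:u} gives $u=w+\xi g$
with $g(s)=e^{-\lambda s}$. Since $g$ is bounded below, Step~2 works with $t_*=0$. In Step~3 the density
bound becomes $Ce^{-c(n-1)}$, and the series still converges.

The induction \eqref{eq:weighted} and its consequences are unchanged.
\end{proof}

\end{document}
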